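\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assn}{Assumption A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\vM}{\bm M}
\newcommand{\tM}{\widetilde{\bm M}}
\newcommand{\vX}{\bm X}
\newcommand{\vY}{\bm Y}
\newcommand{\vI}{\bm I}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Change Point Estimation in Short Panels with\\ Individual-Specific Markov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study common change points in a panel of fixed length when each of $N$ individuals follows its own first-order Markov process, has its own initial distribution, and responds to each change in its own way. The transition densities must be positive, continuous and suitably bounded, and must have stationary distributions. Their form and their distribution across individuals are otherwise free. We prove that five periods per regime identify the number of change points and each date up to one period. Given a uniformly consistent density estimator with a known rate, a simple procedure attains this accuracy. Neither number can be improved in general. With four periods per regime, a change that affects everybody can leave no trace. For any panel length, two adjacent dates can be observationally equivalent on a large enough state space. With nine periods per regime, this ambiguity requires every individual's change to be an exponential tilt. On $S$ states, order $S$ periods are necessary and sufficient to rule it out. For finitely many states and transition probabilities bounded away from zero, the procedure detects changes at the optimal rate $N^{-1/4}$. Finally, we let the individual effects switch among $r$ unobserved values. Under a rank condition on three-step paths, $18r^2$ periods per regime then identify the number of changes and each date up to eight periods.
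\end{abstract}

\section{Introduction}

A reform or a crisis reaches all households in a survey at the same date, but it does not affect them in the same way. After a change in unemployment benefits, some workers leave their jobs sooner and others stay longer. The workers also differ in how strongly their current status depends on the previous one, and many are far from their long-run position when the survey begins. These features make it hard to learn about change points from averages. Opposite responses can cancel, so that a real change leaves the averages constant. Adjustment from the initial conditions moves the averages in every period, even if nothing changes. In a long panel one could study each individual separately. This paper shows that for Markov dynamics five periods per regime are enough, although they are too few to estimate any individual's parameters.

Our starting point is Boldea, Drepper and Gan (2020). They show that in a short linear panel the individual effects can be left in the error term: pooled least squares is biased, but it consistently dates the changes in its own probability limit. Their argument needs this limit to be constant within regimes and different across them. They point out that a lagged dependent variable generally violates the first requirement, and they exclude it. Heterogeneous responses can violate the second. This raises the question of how far their message extends. \emph{Can a common change point still be dated in a short panel when the model is dynamic, possibly nonlinear, and has no common parameters?}

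Existing methods restrict the heterogeneity or the dynamics, or let the number of periods $T$ grow. With fixed $T$, Bai (2010) dates a common change in individual means, and Pe\v{s}tov\'a and Pe\v{s}ta (2015) test for one. De Wachter and Tzavalis (2012) and Qian and Su (2016) allow for dynamics, and Kaddoura (2026) for kinks, in linear models with common slopes. Okui and Wang (2021) allow for finitely many groups. Baltagi, Feng and Kao (2016) allow for individual slopes as $T\to\infty$. Nonparametric results for short Markov panels with latent variables, such as Kasahara and Shimotsu (2009), Hu and Shum (2012) and Higgins and Jochmans (2025), rely on finitely many types or on a common transition law with an invertibility condition.

Our main contribution is to answer the question for individual-specific first-order Markov processes that satisfy the positivity, continuity and boundedness conditions of Assumption A\ref{a1} and have stationary distributions. If each regime has at least five periods, the number of changes is identified and each date is identified up to one period. No condition against cancellation is needed. It suffices that a positive share of the individuals changes in some way. We prove that, over general state spaces, five cannot be replaced by four, and that no fixed panel length removes the one-period error.

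Another contribution is to describe when this error can occur. With nine periods on each side, the date is exact unless every individual's transition density is merely reweighted by a function of the destination and renormalized. We call such a change a tilt. Static models and binary outcomes are dated exactly even then. For general tilts on $S$ states, $5S$ periods per regime suffice and about $S/4$ do not. Counting the changes thus takes a fixed number of periods, whereas dating all of them exactly takes a number proportional to the size of the state space. We also obtain the optimal detection rate for finite state spaces with transition probabilities bounded away from zero. Under a rank condition and with longer regimes, we extend counting and approximate dating to individual effects that follow their own hidden finite-state process.

The closest work in terms of the model is Browning and Carro (2014), who study time-homogeneous binary chains with unrestricted heterogeneity. In such models, histories with the same initial state and the same transition counts are equally likely. This property is known as Markov exchangeability (Diaconis and Freedman 1980), and Bugni, Bunting and Ura (2020) use related symmetries to test homogeneity in dynamic games. Our results concern the converse: which changes must destroy the symmetry, and how precisely its failure locates them. For hidden effects we borrow the construction of central polynomials of matrices due to Razmyslov (1973); see also Formanek (1972).

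Section 2 presents the estimator and its properties. Section 3 gives the lower bounds and the detection rate. Section 4 works through two examples, and Section 5 concludes. The proofs are in the Appendix.

\medskip
\noindent\textbf{Notation:} A path $\gamma=a_0a_1\cdots a_k$ has the $k$ \textbf{steps} $(a_{t-1},a_t)$. It is a \textbf{loop} at $o$ if $a_0=a_k=o$. For a scalar or matrix function $\vM$ of steps, $\vM(\gamma)=\vM(a_0,a_1)\cdots\vM(a_{k-1},a_k)$. A \textbf{rearrangement} of a path has the same end points and the same steps, counted with multiplicity. Intervals consist of integers, $\bm 1$ is a vector of ones, and $\|\cdot\|_\infty$ is the supremum norm.

\section{Change Point Estimation}

A leading case of our setting is
\begin{equation}\label{eq:lin}
y_{it}=\rho_{ij}y_{i,t-1}+\bm x_{it}'\bm\beta_{ij}+c_{it}+\epsilon_{it},\qquad t\in I_j^0,\qquad j=1,\ldots,m^0+1,
\end{equation}
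where $i=1,\ldots,N$, and $N\to\infty$ with $T$ fixed. The regimes are $I_j^0=[T_{j-1}^0+1,T_j^0]$, with $T_0^0=0$ and $T^0_{m^0+1}=T$. The number $m^0\ge0$ and the dates $T_j^0$ are unknown.

We do not use linearity. We observe $z_{it}\in\Z$ for $t=0,\ldots,T$, for instance $z_{it}=(y_{it},\bm x_{it}')'$. Period $t\geq1$ refers to the step from $z_{i,t-1}$ to $z_{it}$. An unobserved label $s_{it}\in\{1,\ldots,r\}$, with $r$ known, indexes the current value of the individual effect. Each individual has a random \emph{type} $(\bm\pi_i,\vM_{i1},\ldots,\vM_{i,m^0+1})$. Given the type, $(z_{it},s_{it})$ is a Markov chain. Its initial density is the $r\times1$ vector $\bm\pi_i(a)$. In regime $j$, its transition density from $(a,s)$ to $(b,s')$ is entry $(s,s')$ of the $r\times r$ matrix $\vM_{ij}(a,b)$. An observed history therefore has density
\begin{equation}\label{eq:f}
f(z_0,\ldots,z_T)=E\Big[\bm\pi_i(z_0)'\prod_{j=1}^{m^0+1}\prod_{t\in I_j^0}\vM_{ij}(z_{t-1},z_t)\,\bm 1\Big],
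\end{equation}
where the expectation is over types and the product is in time order.

If $r=1$, there is no hidden label and we write $P_{ij}$ for $\vM_{ij}$. This case already allows individual effects of any dimension that take new values in each regime. In \eqref{eq:lin}, it allows $c_{it}$ to be a regime-specific constant plus a transitory term that is correlated with $\bm x_{it}$. With $r\geq2$, the effects can also move persistently within a regime.

The estimator uses restrictions that hold for all types at once. An \textbf{identity} is a finite formal sum $\sum_\gamma c_\gamma\gamma$ of paths with a common length and common end points such that
\[
\sum_\gamma c_\gamma\vM(\gamma)=0\quad\text{for every function }\vM:\Z^2\to\mathbb R^{r\times r}.
\]
For an interval of periods $I=[s+1,t]$, define
\[
D_f(I)=\sup\Big|\sum_\gamma c_\gamma\, f(z_0,\ldots,z_{s-1},\gamma,z_{t+1},\ldots,z_T)\Big|.
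\]
The supremum is over the displayed $z$'s and over all identities with $t-s$ steps and $\sum|c_\gamma|\le1$. For $r=1$, $D_f(I)$ is half the largest change in $f$ that can be produced by rearranging the steps in $I$. We call $I$ \textbf{stable} if $D_f(I)=0$. By \eqref{eq:f}, every interval inside a regime is stable, whatever the initial conditions.

Let $\hat f$ estimate $f$, and let $\ell_N>0$ be a threshold. Starting from $t=T$, find the smallest $s\ge0$ such that
\begin{equation}\label{eq:est}
D_{\hat f}([s+1,t])\le\ell_N .
\end{equation}
Such an $s<t$ exists, because the criterion is zero for a single period. If $s=0$, stop. Otherwise record $s$ as a change point and repeat with $t=s$. The recorded dates are $\hat T_1<\cdots<\hat T_{\hat m}$. As in Frick, Munk and Sieling (2014), this gives the fewest changes compatible with a family of local tests.

\begin{assn}\label{a1}
(i) $\Z$ is a separable metric space, and densities refer to a $\sigma$-finite measure $\nu$ that is positive on nonempty open sets. (ii) The entries of $\bm\pi_i$ and $\vM_{ij}$ are continuous and bounded by some $B_i\geq1$ with $E(B_i^{T+1})<\infty$, and those of $\vM_{ij}$ are strictly positive. (iii) Each $\vM_{ij}$ has a stationary distribution. (iv) For each $j\le m^0$, with positive probability, $\vM_{ij}$ and $\vM_{i,j+1}$ imply different stationary laws for the observed process.
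\end{assn}

\begin{assn}\label{a2}
$\ell_N\to0$ and $\|\hat f-f\|_\infty=o_p(\ell_N)$.
\end{assn}

A\ref{a1}(i) covers discrete, continuous and mixed data. A\ref{a1}(ii) makes $f$ bounded and continuous, so the distribution of the data determines $f$ at every point. A\ref{a1}(iii) excludes unit roots, but nobody has to start from a stationary distribution or come close to one during the sample. A\ref{a1}(iv) defines a change point. For $r=1$ it reads $\Pr(P_{ij}\ne P_{i,j+1})>0$. Since $z_{it}$ includes the regressors, a change in their transition law counts as a change, and so does a shift in a common time effect.

For independent individuals and finite $\Z$, the sample frequencies satisfy A\ref{a2} if $\ell_N\to0$ and $\sqrt N\ell_N\to\infty$. For a random sample of continuous data with a H\"older density $f$, kernel estimators converge uniformly at a polynomial rate (Gin\'e and Guillou 2002), so $\ell_N=1/\log N$ will do. That rate is slow because $f$ has many arguments. For continuous data, our results are therefore mainly about identification.

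For $r=1$, call a change from $P$ to $Q$ a \textbf{tilt} if
\[
P(a,b)=\phi(a)\,Q(a,b)\,\kappa(b)
\]
for some positive functions $\phi$ and $\kappa$. Put $g=\phi\kappa$, so that $g(a)=P(a,a)/Q(a,a)$. The tilt is \textbf{monotone} if $[g(a)-g(b)][\kappa(a)-\kappa(b)]\ge0$ for all $a,b$. The case $P=Q$ counts as a monotone tilt.

\begin{theorem}\label{th1}
Let $r=1$, let A\ref{a1}--A\ref{a2} hold, and let every regime have at least five periods. With probability tending to one, the following hold.\\
(i) $\hat m=m^0$, and $\hat T_j\in\{T_j^0-1,T_j^0\}$ for all $j$.\\
(ii) $\hat T_j=T_j^0$ if $I_j^0$ and $I_{j+1}^0$ each have at least nine periods and the change from $P_{ij}$ to $P_{i,j+1}$ is either not a tilt with positive probability, or a monotone tilt with probability one.\\
(iii) $\hat T_j=T_j^0$ if $\Z$ has $S<\infty$ elements and $I_j^0$ and $I_{j+1}^0$ each have at least $5S$ periods.
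\end{theorem}

Taking $\hat f=f$ turns part (i) into an identification result. Two such models with the same $f$ have the same number of change points, and their dates differ by at most one period.

The reason that responses cannot cancel is that some combinations of identities average a square. Take a binary outcome, let $P$ and $Q$ be an individual's old and new transition matrices, and let a bar mark the change point. Then
\begin{align*}
&\Pr(01010|0000)-\Pr(01000|1000)+\Pr(00000|1010)-\Pr(00010|0010)\\
&\qquad=E\Big\{p\,\big[P(010)Q(000)-P(000)Q(010)\big]^2\Big\},
\end{align*}
where $p$ is the individual's probability of starting the window at zero. Each of the two differences on the left compares a history with one of its rearrangements. If both vanish, the bracket vanishes for almost every individual. The proof finds enough such squares to force $P=Q$.

Rearrangements no longer preserve probabilities when $r\ge2$, because matrices do not commute. Other identities take their place. To use them, we need the hidden labels to be distinguishable for some of the individuals who change.

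\begin{assn}\label{a3}
There is an integer $q\geq3$ such that, for each $j\le m^0$, the following hold jointly with positive probability: (i) the stationary laws in A\ref{a1}(iv) differ; (ii) $\vM_{ij}(a,b)$ and $\vM_{i,j+1}(a,b)$ are invertible for all $a,b$; (iii) for some $o\in\Z$, each of the families $\vM_{ij}(\gamma)$ and $\vM_{i,j+1}(\gamma)$, with $\gamma$ ranging over the $q$-step loops at $o$, spans $\mathbb R^{r\times r}$.
\end{assn}

The other individuals need not satisfy these conditions. In particular, their effects may take fewer than $r$ values. Section 4 verifies (ii) and (iii) with $q=3$ in an autoregressive version of \eqref{eq:lin}.

\begin{theorem}\label{th2}
Let $r\ge2$, let A\ref{a1}--A\ref{a3} hold, and let every regime have at least $6qr^2$ periods. With probability tending to one, $\hat m=m^0$ and $0\le T_j^0-\hat T_j\le 3q-1$ for all $j$.
\end{theorem}

For a given $q$, the required regime length grows with $r$ but the dating error does not. The proof uses signed sums of paths whose matrix is always a multiple of the identity matrix. Such a sum is unaffected by the hidden label, so two of them can be placed in sequence to produce a square.

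\section{Lower Bounds and the Detection Rate}

The next theorem shows that the main limitations above belong to the problem and apply to every estimator. By a population we mean a finite mixture of types that satisfies A\ref{a1}.

\begin{theorem}\label{th3}
Let $\Z$ have $S<\infty$ elements.\\
(i) Let $r=1$, $T=8$ and $S\geq18$. There is a population in which every individual changes at $T_1^0=4$ and which has the same $f$ as a population without change points.\\
(ii) Let $r=1$, $S\ge2T+2$ and $1\le\tau\le T-2$. There are two populations with the same $f$ and one change point each, such that every individual changes at $\tau$ in the first and at $\tau+1$ in the second.\\
(iii) If $r\ge T$, every strictly positive distribution of histories is generated by a population without change points.
\end{theorem}

By part (i), five is the smallest regime length for which Theorem \ref{th1}(i) holds on all state spaces. By part (ii), its one-period error cannot be removed at any fixed $T$. Taking $T$ near $S/2$ and $\tau$ near $T/2$ shows that regimes of about $S/4$ periods do not guarantee exact dating, so the order $S$ in Theorem \ref{th1}(iii) is sharp. By part (iii), the regime length in Theorem \ref{th2} must grow at least linearly in $r$. We do not know whether the order $r^2$ is necessary.

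We next let the changes shrink with $N$. For $r=1$, measure the smallest one by
\[
\delta^2=\min_{j\le m^0}E\|P_{ij}-P_{i,j+1}\|_\infty^2 .
\]

\begin{theorem}\label{th4}
Let $r=1$ and $2\le S<\infty$, and let all transition probabilities be at least $\underline p\in(0,1/S)$. Let $\hat f$ be the frequencies of the histories in a random sample of $N$ individuals.\\
(i) Let every regime have at least five periods. For $\alpha\in(0,1)$, set $\ell_N=\{\log(2S^{T+1}/\alpha)/(2N)\}^{1/2}$. There is a constant $K$, depending only on $S$, $T$ and $\underline p$, such that if $\delta^2\ge K\ell_N$, the conclusion of Theorem \ref{th1}(i) holds with probability at least $1-\alpha$.\\
(ii) For any date and any positive sequence $\delta_N=o(N^{-1/4})$, there are populations with one change of size $\delta_N$ at that date whose sample distributions are at total variation distance $o(1)$ from that of a population without change points.
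\end{theorem}

The boundary $N^{-1/4}$ is familiar from shifts of unknown sign in individual means; see Horv\'ath and Hu\v{s}kov\'a (2012). In the setting of Theorem \ref{th4}, unknown individual dynamics and initial conditions do not worsen it.

\section{Two Examples}

\subsection{Linear Dynamic Panels with Feedback}

In \eqref{eq:lin}, let $c_{it}=c_{ij}$ and $\bm x_{it}=\bm d_{ij}+\bm\Pi_{ij}z_{i,t-1}+\bm v_{it}$. Given the type, let $(\epsilon_{it},\bm v_{it}')'$ be centered normal, independent of the past, and identically distributed within regimes. Its components may be correlated, so the regressors may be endogenous. Then $z_{it}$ is a vector autoregression with some coefficient matrix $\bm A_{ij}$ and innovation variance $\bm\Sigma_{ij}$. A\ref{a1}(i)--(iii) hold if each $\bm A_{ij}$ has spectral radius below one, the eigenvalues of $\bm\Sigma_{ij}$ are bounded away from zero, and the initial densities are continuous and uniformly bounded.

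The only term of $\log P_{ij}(a,b)$ that involves both arguments is $b'\bm\Sigma_{ij}^{-1}\bm A_{ij}a$. A change is therefore a tilt exactly when it preserves $\bm\Sigma_{ij}^{-1}\bm A_{ij}$. With nine periods per regime, Theorem \ref{th1}(ii) gives the exact date in each of the following cases.
\begin{itemize}
\item A positive share of the individuals changes only $\rho_{ij}$. This alters $\bm A_{ij}$ but not $\bm\Sigma_{ij}$.
\item The model is static, so that all $\bm A_{ij}=0$. Then $\phi$ is constant and every change is a monotone tilt. This includes two equally large, otherwise identical groups that exchange their slopes, which leaves every cross-sectional distribution unchanged.
\item There are no regressors and only the $c_{ij}$ change. Then $\kappa(b)=e^{\vartheta b}$ and $g(a)\propto e^{\vartheta(1-\rho)a}$ for an individual-specific $\vartheta$, so the tilt is monotone.
\end{itemize}

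Now drop the regressors and let $c_{it}$ switch among values $c_1,\ldots,c_r$ according to an invertible transition matrix $\bm K$ with positive entries. These, $\rho$ and the error variance $\sigma^2$ are specific to the individual and the regime. Up to a positive factor common to all entries, entry $(s,s'')$ of $\bm K^{-1}\vM(oabo)$ is a combination with positive coefficients, over $s'$, of
\[
\exp\big\{[a(c_s-\rho c_{s'})+b(c_{s'}-\rho c_{s''})]/\sigma^2\big\}.
\]
The coefficient of $a$ plus $\rho$ times that of $b$ equals $(c_s-\rho^2c_{s''})/\sigma^2$. If these $r^2$ numbers are distinct, different entries involve different exponentials and are linearly independent functions of $(a,b)$. If this is so in both regimes, A\ref{a3}(ii)--(iii) hold with $q=3$.

\subsection{Dynamic Binary Choice}

Let $y_{it}=1\{\rho_{ij}y_{i,t-1}+c_{ij}+\epsilon_{it}>0\}$ with independent logistic errors. This parametrizes all positive two-state transition matrices. Every tilt is monotone here. Indeed, $1/\phi(a)=\sum_bQ(a,b)\kappa(b)$ lies between $\kappa(0)$ and $\kappa(1)$, so $\kappa(1)>\kappa(0)$ implies $g(1)>1>g(0)$, and symmetrically. Hence nine periods per regime date every change exactly, for any joint distribution of state dependence, individual effects and initial conditions. The estimator needs only the frequencies of the observed histories.

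\section{Conclusion}

We showed that common change points can be counted, and dated to within one period, in short panels of individual-specific Markov processes satisfying A\ref{a1}. Five periods per regime suffice, and over general state spaces neither the five periods nor the one-period error can be improved. With nine periods, the remaining ambiguity is confined to tilts. Removing it on $S$ states takes order $S$ periods.

We have not optimized the constants nine and $5S$, and the bounds for hidden effects leave a gap between $r$ and $r^2$. The estimator does not say which part of the transition law has changed. We have also not studied its numerical performance. For continuous outcomes, a practical version will probably need lower-dimensional statistics.

\section*{Bibliography}
{\small\setlength{\parindent}{0pt}
Bai, J. (2010). Common breaks in means and variances for panel data. \textit{Journal of Econometrics} 157, 78--92.

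Baltagi, B. H., Feng, Q. and Kao, C. (2016). Estimation of heterogeneous panels with structural breaks. \textit{Journal of Econometrics} 191, 176--195.

Boldea, O., Drepper, B. and Gan, Z. (2020). Change point estimation in panel data with time-varying individual effects. \textit{Journal of Applied Econometrics} 35, 712--727. We refer to the 2018 version, arXiv:1808.03109.

Browning, M. and Carro, J. M. (2014). Dynamic binary outcome models with maximal heterogeneity. \textit{Journal of Econometrics} 178, 805--823.

Bugni, F. A., Bunting, J. and Ura, T. (2020). Testing homogeneity in dynamic discrete games in finite samples. arXiv:2010.02297.

de Wachter, S. and Tzavalis, E. (2012). Detection of structural breaks in linear dynamic panel data models. \textit{Computational Statistics and Data Analysis} 56, 3020--3034.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. \textit{Annals of Probability} 8, 115--130.

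Formanek, E. (1972). Central polynomials for matrix rings. \textit{Journal of Algebra} 23, 129--132.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \textit{Journal of the Royal Statistical Society B} 76, 495--580.

Gin\'e, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \textit{Annales de l'Institut Henri Poincar\'e B} 38, 907--921.

Higgins, A. and Jochmans, K. (2025). Learning Markov processes with latent variables. \textit{Econometric Theory}, published online.

Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel data. \textit{Journal of Time Series Analysis} 33, 631--648.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \textit{Journal of Econometrics} 171, 32--44.

Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162.

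Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \textit{Econometrica} 77, 135--175.

Okui, R. and Wang, W. (2021). Heterogeneous structural breaks in panel data models. \textit{Journal of Econometrics} 220, 447--473.

Pe\v{s}tov\'a, B. and Pe\v{s}ta, M. (2015). Testing structural changes in panel data with small fixed panel size and bootstrap. \textit{Metrika} 78, 665--689.

Qian, J. and Su, L. (2016). Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso. \textit{Journal of Econometrics} 191, 86--109.

Razmyslov, Yu. P. (1973). On a problem of Kaplansky. \textit{Mathematics of the USSR-Izvestiya} 7, 479--496.

Rockafellar, R. T. (1970). \textit{Convex Analysis.} Princeton University Press.

Tierney, L. (1994). Markov chains for exploring posterior distributions. \textit{Annals of Statistics} 22, 1701--1728.
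\par}

\section*{Appendix A}

Appending fixed steps to an identity gives an identity, so $D_f$ and $D_{\hat f}$ increase with the interval. Call an interval \emph{accepted} if it satisfies \eqref{eq:est}. We have $|D_{\hat f}(I)-D_f(I)|\le\|\hat f-f\|_\infty$, and there are finitely many intervals. Under A\ref{a2}, the accepted intervals are therefore exactly the stable ones, with probability tending to one.

\begin{lemma}\label{lem1}
Let $e\geq0$ and $d\geq1$, and let every regime have at least $e+d$ periods. Suppose that every interval inside a regime is accepted and that no interval $[T_j^0-e,T_j^0+d]$, $1\le j\le m^0$, is accepted. Then $\hat m=m^0$ and $T_j^0-e\le\hat T_j\le T_j^0$ for all $j$.
\end{lemma}

\begin{proof}
Suppose the current right end satisfies $T_{j+1}^0-e\le t\le T_{j+1}^0$, as it does at the start with $j=m^0$. The interval $[T_j^0+1,t]$ is accepted, so the procedure stops if $j=0$. If $j\geq1$, then $t\ge T_j^0+d$, and no interval containing $[T_j^0-e,t]$ is accepted. The next right end is thus in $[T_j^0-e,T_j^0]$ and is positive. Induction completes the proof.
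\end{proof}

\begin{lemma}\label{lem2}
Let $\vM$ and $\tM$ be positive, continuous and bounded transition densities that have stationary distributions. Suppose that $\vM(a,b)=\lambda\,\bm G(a)\tM(a,b)\bm G(b)^{-1}$ for all $a,b$, with $\lambda$ real and $\bm G(\cdot)$ invertible. Then they imply the same stationary law for the observed process. If $r=1$, they are equal.
\end{lemma}

\begin{proof}
An irreducible aperiodic chain with a stationary distribution converges to it in total variation from almost every starting point under that distribution (Tierney 1994, Theorem 1). By positivity, every one-step distribution is absolutely continuous with respect to the stationary one, so convergence holds from every starting point. Since $\vM$ is bounded, the $n$-step densities satisfy $\vM^{(n)}(a,b)\to\bm 1\bar{\bm p}(b)'$, where $\bar{\bm p}(b)'=\int\bar{\bm p}(a)'\vM(a,b)\,d\nu(a)>0$ is the stationary density. The same holds for $\tM$.

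The inner factors $\bm G$ cancel along a path, so $\vM^{(n)}(a,b)=\lambda^n\bm G(a)\tM^{(n)}(a,b)\bm G(b)^{-1}$. Taking traces at $a=b$ shows that $\lambda^n$ has a positive finite limit. Hence $\lambda=1$. For a path $\gamma$ from $a$ to $b$, the number $\tr[\vM(\gamma)\vM^{(n)}(b,a)]$ is then the same under $\tM$. Its limit $\bar{\bm p}(a)'\vM(\gamma)\bm 1$ is the stationary density of $\gamma$. For $r=1$, paths of zero and one steps give $\vM=\tM$.
\end{proof}

\noindent\textbf{Conventions.} Fix $j$, put $\tau=T_j^0$, and drop the index $i$. Let $p_t$ be the density of $z_t$ given the type. It is positive everywhere if $t\geq1$, and on a nonempty open set if $t=0$. Marginal densities of $f$ are finite by A\ref{a1}(ii). Integrating out the other coordinates shows that an identity on a stable interval also holds for the marginal density of any window that contains its paths. Each almost sure equality below is first obtained for fixed points. We apply it on a countable dense subset of $\Z$ and extend it by continuity of the transition densities. For each type, the subset contains a point $o$ with $p_t(o)>0$.

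For $r=1$, write $P=P_{ij}$, $Q=P_{i,j+1}$ and $\varrho=P/Q$. For a window within these two regimes, the marginal density of $(z_{\tau-k},\ldots,z_{\tau+n})$ is
\[
\langle a_{-k}\cdots a_0|a_1\cdots a_n\rangle=E\big[p_{\tau-k}(a_{-k})\,P(a_{-k}\cdots a_0)\,Q(a_0\cdots a_n)\big].
\]

\begin{proof}[Proof of Theorem \ref{th1}]
\textbf{Part (i).} By Lemma \ref{lem1} with $e=1$ and $d=4$, it suffices to show that $[\tau-1,\tau+4]$ is not stable. Suppose it is. We show that $P=Q$ almost surely, which contradicts A\ref{a1}(iv). In each of the next two displays, the second path is obtained from the first, and the fourth from the third, by rearranging the last six steps. Both expressions are therefore zero.

\textbf{Step 1.} For all $o,a,b$,
\begin{align}
&\langle oababa|aaaa\rangle-\langle oabaaa|baaa\rangle+\langle oaaaaa|baba\rangle-\langle oaaaba|aaba\rangle\nonumber\\
&\qquad=E\big\{p_{\tau-5}(o)P(o,a)\,[P(aba)Q(aaa)-P(aaa)Q(aba)]^2\big\}.\label{eq:s1}
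\end{align}
Hence, almost surely, $\varrho(a,b)\varrho(b,a)=\varrho(a,a)^2$ for all $a,b$. The left side is symmetric, so for some type-specific $\lambda>0$,
\begin{equation}\label{eq:two}
\varrho(a,a)=\lambda,\qquad\varrho(a,b)\varrho(b,a)=\lambda^2\qquad\text{for all }a,b.
\end{equation}

\textbf{Step 2.} For all $o,b,c$,
\begin{align}
&\langle oobcoo|cboo\rangle-\langle oobcbo|cooo\rangle+\langle ooocbo|bcoo\rangle-\langle ooocoo|bcbo\rangle\nonumber\\
&\qquad=E[w\,(x-u+y-v)]=E\big\{w\,[(\sqrt x-\sqrt y)^2-(\sqrt u-\sqrt v)^2]\big\}.\label{eq:s2}
\end{align}
All four paths have the same nine steps, and $w$ is $p_{\tau-5}(o)$ times the product of $Q$ over these steps. The other factors are
\[
x=\varrho(oobcoo),\quad u=\varrho(oobcbo),\quad y=\varrho(ooocbo),\quad v=\varrho(ooocoo).
\]
Counting steps gives $xy=uv$, which yields the last equality in \eqref{eq:s2}. By \eqref{eq:two}, $u=v=\lambda^5$. Thus $x=y=\lambda^5$ whenever $p_{\tau-5}(o)>0$. For such an $o$ we get $\varrho(obco)=\lambda^3$, and \eqref{eq:two} gives
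\[
\varrho(b,c)=\lambda\,\varrho(o,c)/\varrho(o,b)\qquad\text{for all }b,c.
\]
Lemma \ref{lem2} now gives $P=Q$.

\textbf{Part (ii).} By part (i), the right end used in the search for $\hat T_j$ is at least $T_{j+1}^0-1$. For (ii) and (iii) it therefore suffices to show that $J=[\tau,T_{j+1}^0-1]$ is not stable. Suppose it is.

\textbf{Step 1.} Consider the following values of $(z_{\tau-5},\ldots,z_{\tau+4})$:
\[
oabooo|aobo,\quad oaboob|oaoo,\quad obooab|oaoo,\quad obooao|aboo,\quad oaoboo|aboo .
\]
Consecutive entries differ alternately by a rearrangement in $[\tau,\tau+4]\subset J$ and by one in $[\tau-4,\tau]\subset I_j^0$. All five therefore have the same density, whatever precedes or follows them. Let $\gamma=oaboo$ and $\eta=oaobo$. The first entry is $\gamma$, then the step $(o,o)$, then $\eta$. The last entry has $\gamma$ and $\eta$ exchanged.

Let $F(\gamma_1,\gamma_2,\gamma_3,\gamma_4)$ be the density of four consecutive four-step loops at $o$, with the step $(o,o)$ inserted in period $\tau$ between the second and the third. The middle two loops can be exchanged, so
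\begin{align*}
0&=F(\gamma,\gamma,\eta,\eta)-F(\gamma,\eta,\gamma,\eta)+F(\eta,\eta,\gamma,\gamma)-F(\eta,\gamma,\eta,\gamma)\\
&=E\big\{p_{\tau-9}(o)P(o,o)\,[P(\gamma)Q(\eta)-P(\eta)Q(\gamma)]^2\big\}.
\end{align*}
Almost every type thus has an $o$ with $\varrho(a,b)\varrho(o,o)=\varrho(a,o)\varrho(o,b)$ for all $a,b$. Its change is a tilt. This settles the first case of (ii). From now on, write $\varrho(a,b)=\phi(a)\kappa(b)$, with $\kappa$ normalized to one at a fixed point.

\textbf{Step 2.} Fix $o$, a finite set $V\subset\Z$, and $a,b,c\in V$. Let $W$ be the multiset of steps in two copies of each loop $ouo$, $u\in V$. Let $H$ be a balanced multiset of steps in $V^2$, meaning that each state is entered as often as it is left.

Start at $z_{\tau-3}=o$ with the loop $oco$. The remaining steps of $W$ and $H$ form a connected balanced directed multigraph that contains $(o,a)$. By Euler's theorem, they can be traversed as one loop at $o$ that begins with $(o,a)$. This step falls in period $\tau$. The whole path has density
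\[
E\big[p_{\tau-3}(o)\,Q(W)Q(H)\,\varrho(ocoa)\big]=E[w\,Q(H)\,g(c)\,\kappa(a)],\qquad w=p_{\tau-3}(o)Q(W)g(o)\phi(o),
\]
where $Q$ of a multiset is the product over its steps. Beginning with $(o,b)$ instead is a rearrangement in $[\tau,\tau+4|V|+|H|-3]$. If that interval lies in $J$, then
\begin{equation}\label{eq:tilt}
E\big\{w\,Q(H)\,g(c)\,[\kappa(a)-\kappa(b)]\big\}=0 .
\end{equation}
The weight $w$ does not depend on $H$ or on the choice of $a,b,c$ within $V$.

Take $V=\{a,b\}$ and $H$ empty, and subtract the case $c=b$ from the case $c=a$. For monotone tilts the integrand is nonnegative. Hence, almost surely, $[g(a)-g(b)][\kappa(a)-\kappa(b)]=0$ for all $a,b$. If $\kappa$ is constant, then $P=Q$ because both integrate to one. Otherwise pick $a,b$ with $\kappa(a)\neq\kappa(b)$. Then $g(a)=g(b)$, and every other point differs from $a$ or from $b$ in its value of $\kappa$. So $g$ is constant, $\varrho(a,b)=g\,\kappa(b)/\kappa(a)$, and Lemma \ref{lem2} gives $P=Q$. This contradicts A\ref{a1}(iv).

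\textbf{Part (iii).} A change requires $S\geq2$, so both regimes have at least ten periods and Step 1 of part (ii) applies. Also, \eqref{eq:tilt} holds for $V=\Z$ and all balanced $H$ with $|H|\le S$.

For a positive stochastic matrix $Q$, the adjugate of $\vI-Q$ is $\bm 1\mu'$, with $\mu>0$ and $\mu'Q=\mu'$. Treating the entries of $Q$ as free variables in the derivative,
\[
\mu(a)Q(a,b)=-Q(a,b)\,\frac{\partial\det(\vI-Q)}{\partial Q(a,b)} .
\]
Each monomial of $\det(\vI-Q)$ is a product over disjoint cycles. The right side is thus a fixed linear combination of terms $Q(H)$ with $H$ balanced and $|H|\le S$. Use \eqref{eq:tilt} with $c=a$, and sum over $a$ and $b$:
\[
E\Big\{w\sum_a\mu(a)\,g(a)\,[\kappa(a)-(Q\kappa)(a)]\Big\}=0 .
\]
Since $\mu'(\kappa-Q\kappa)=0$, we may replace $g(a)$ by $g(a)-1$. Since the rows of $P$ sum to one, $g=\kappa/(Q\kappa)$. The sum therefore equals $\sum_a\mu(a)(Q\kappa)(a)[g(a)-1]^2$. Hence $g\equiv1$ almost surely, and Lemma \ref{lem2} gives $P=Q$, a contradiction.
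\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Put $n=r^2$, $\vM=\vM_{ij}$ and $\tM=\vM_{i,j+1}$. By Lemma \ref{lem1} with $e=3q-1$ and $d=3nq$, it suffices to show that $J=[\tau-3q+1,\tau+3nq]$ is not stable. Suppose it is.

\textbf{Step 1.} We recall Razmyslov's construction. For $n$-tuples $\vX$ and $\vY$ of $r\times r$ matrices, let
\[
\Delta(\vX;\vY)=\sum_{\sigma}\operatorname{sgn}(\sigma)\tr\big(\vX_{\sigma(1)}\vY_1\cdots\vX_{\sigma(n)}\vY_n\big),
\]
where $\sigma$ runs over the permutations of $1,\ldots,n$. This function is multilinear, and it is alternating in $\vX$. It is not identically zero. To see this, let $\vX_k=\bm e_{s_kt_k}$ list the matrix units and let $\vY_k=\bm e_{t_ks_{k+1}}$, with $s_{n+1}=s_1$. Only the identity permutation contributes, and $\Delta=1$.

By cyclic invariance of the trace, replacing $\vX_l$ by $\bm V$ in $\Delta$ gives $\tr(\bm V\bm\Psi_l)$, where $\bm\Psi_l=\bm\Psi_l(\vX;\vY)$ is a signed sum of products of the other $2n-1$ matrices. For all matrices $\bm V,\bm V_0,\ldots,\bm V_n$,
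\begin{equation}\label{eq:raz}
\sum_{l=1}^n\bm\Psi_l\bm V\vX_l=\Delta(\vX;\vY)\tr(\bm V)\,\vI,\qquad\quad
\sum_{k=0}^n(-1)^k\Delta(\bm V_{-k};\vY)\,\bm V_k=0,
\end{equation}
where $\bm V_{-k}$ omits $\bm V_k$. The second equation holds because its left side is alternating in $n+1$ elements of an $n$-dimensional space. For the first, suppose $\Delta\ne0$. Then $(\vX_l)$ and $(\bm\Psi_l/\Delta)$ are dual bases for the trace form. The sum $\sum_l\bm\Psi_l\bm V\vX_l/\Delta$ does not depend on the choice of dual bases, and for matrix units it is $\sum_{s,t}\bm e_{ts}\bm V\bm e_{st}=\tr(\bm V)\vI$. The case $\Delta=0$ follows by continuity.

\textbf{Step 2.} Fix $o$, and multiply formal sums of loops at $o$ by concatenation. Let $\xi,\zeta,\zeta'$ be $n$-tuples of $q$-step loops, let $\eta$ be a $q$-step loop, and let $\gamma_0,\ldots,\gamma_n$ be $2q$-step loops. Define
\[
\mathsf A_k=\sum_l\bm\Psi_l(\xi;\zeta)\,\eta\,\gamma_k\,\xi_l,\qquad
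\mathsf B_k=\frac{(-1)^k}{r}\sum_l\bm\Psi_l(\gamma_{-k};\zeta')\,(\gamma_{-k})_l .
\]
Their paths have $(2n+3)q$ and $3nq$ steps, respectively. By \eqref{eq:raz}, for any matrix function $\bm L$,
\[
\bm L(\mathsf A_k)=\Delta(\bm L(\xi);\bm L(\zeta))\tr[\bm L(\eta\gamma_k)]\,\vI,\qquad\bm L(\mathsf B_k)=d_k(\bm L)\,\vI,
\]
where $d_k(\bm L)=(-1)^k\Delta(\bm L(\gamma_{-k});\bm L(\zeta'))$ satisfies $\sum_kd_k(\bm L)\bm L(\gamma_k)=0$. It follows that $\sum_k\gamma_k\xi_l\mathsf B_k$ is an identity for each $l$.

Place $\sum_{k,k'}\mathsf A_{k'}\mathsf A_k\mathsf B_k\mathsf B_{k'}$ so that $\mathsf A_k$ ends at $\tau$. It has $(4n+6)q<6nq$ steps in the old regime and $6nq$ steps in the new one. For fixed $k'$ and $l$, the part that depends on $k$ is the identity just found, and it occupies $J$. The corresponding combination of marginal densities is therefore zero:
\[
E\Big\{p_{\tau-(4n+6)q}(o)\,\Delta(\vM(\xi);\vM(\zeta))^2\Big(\tr\Big[\vM(\eta)\sum_kd_k(\tM)\vM(\gamma_k)\Big]\Big)^2\Big\}=0 .
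\]
The first factor is positive. Almost surely, the product of the other two vanishes for all $o$ and all choices of loops.

\textbf{Step 3.} Take a type that has this property and satisfies A\ref{a3}(i)--(iii), and use its point $o$. By spanning and multilinearity, we can choose $\xi,\zeta$ with $\Delta(\vM(\xi);\vM(\zeta))\neq0$. The $2q$-step loops also span, so we can choose $\gamma_1,\ldots,\gamma_n,\zeta'$ with $d_0(\tM)\ne0$. Varying $\eta$ gives $\sum_kd_k(\tM)\vM(\gamma_k)=0$ for every $\gamma_0$. The same relation holds with $\tM(\gamma_k)$ in place of $\vM(\gamma_k)$. Let $\Lambda$ be the linear map that sends the basis $\tM(\gamma_1),\ldots,\tM(\gamma_n)$ to $\vM(\gamma_1),\ldots,\vM(\gamma_n)$. Then $\vM(\gamma)=\Lambda(\tM(\gamma))$ for every $2q$-step loop $\gamma$.

Write $\vI=\sum_\eta c_\eta\vM(\eta)$ over $q$-step loops, and set $\Lambda_1(\bm V)=\Lambda(\bm V\sum_\eta c_\eta\tM(\eta))$. Then $\vM(\gamma)=\Lambda_1(\tM(\gamma))$ for every $q$-step loop. By spanning, $\Lambda_1$ is bijective and $\Lambda(\bm U\bm V)=\Lambda_1(\bm U)\Lambda_1(\bm V)$ for all $\bm U,\bm V$. Hence $\Lambda_1(\vI)$ commutes with all matrices and equals $\theta\vI$ for some $\theta\neq0$. It follows that $\Lambda=\theta\Lambda_1$ and that $\Lambda_1/\theta$ is an automorphism of the algebra $\mathbb R^{r\times r}$. By the Skolem--Noether theorem, every such automorphism is conjugation by an invertible matrix $\bm H$.

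Put $\bm L=\bm H\tM\bm H^{-1}$. Then $\vM(\gamma)=\theta\bm L(\gamma)$ on $q$-step loops and $\vM(\gamma)=\theta^2\bm L(\gamma)$ on $2q$-step loops. Add one step $(o,o)$ before a $q$-step loop and $q-1$ such steps after it. By spanning,
\[
\vM(o,o)\,\bm V\,\vM(o,o)^{q-1}=\theta\,\bm L(o,o)\,\bm V\,\bm L(o,o)^{q-1}\qquad\text{for all }\bm V.
\]
Thus $\bm L(o,o)^{-1}\vM(o,o)$ commutes with every $\bm V$ and equals $\lambda\vI$, where $\lambda^q=\theta$. Padding with steps $(o,o)$ now gives $\vM(obo)=\lambda^2\bm L(obo)$ and $\vM(oabo)=\lambda^3\bm L(oabo)$. With $\bm G(a)=\vM(o,a)^{-1}\bm L(o,a)$, these read
\[
\vM(b,o)=\lambda^2\bm G(b)\bm L(b,o),\qquad\vM(a,b)\vM(b,o)=\lambda^3\bm G(a)\bm L(a,b)\bm L(b,o).
\]
So $\vM(a,b)=\lambda\,[\bm G(a)\bm H]\,\tM(a,b)\,[\bm G(b)\bm H]^{-1}$. By Lemma \ref{lem2} the two stationary laws agree, which contradicts A\ref{a3}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
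\textbf{Parts (i) and (ii).} All individuals start at a fixed state $o$. Call a positive function $\varrho$ of steps \emph{admissible} if
\[
\text{in (i): }\ \varrho(a,a)=\varrho(oao)=1\text{ for all }a;\qquad\quad\text{in (ii): }\ \varrho(a,b)=\phi(a)\kappa(b).
\]
Call a pair of positive transition matrices \emph{allowed} if $P\neq Q$ and $P/Q$ is admissible. Put $(\tau_1,\tau_2)=(0,4)$ in (i) and $(\tau_1,\tau_2)=(\tau,\tau+1)$ in (ii). Let $\mathcal P_k$ be the set of laws that use $P$ up to period $\tau_k$ and $Q$ afterwards, for some allowed pair. We must show that the convex hulls of $\mathcal P_1$ and $\mathcal P_2$ intersect.

Suppose not. Two disjoint nonempty convex sets in finite dimension are separated by a hyperplane that does not contain both (Rockafellar 1970, Theorem 11.3). So there is a function $\psi$ of the history whose mean is nonpositive on $\mathcal P_1$, nonnegative on $\mathcal P_2$, and nonzero for some law in their union. The inequalities extend to limits of allowed pairs.

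A \emph{class} is the set of all rearrangements of a history. Fix a class $C^*$ and let $V$ be the set of states it visits. We show that $C^*$ contributes zero to the mean of $\psi$ under every law in $\mathcal P_1\cup\mathcal P_2$. Since $C^*$ is arbitrary, this is a contradiction.

\textbf{Step 1.} As $S\geq2T+2\geq2|V|$, we can assign distinct states $a^\dagger\notin V$ to the states $a\in V$. Let $n(a,b)$, for $(a,b)\in V^2$, be distinct positive powers of $T+1$. For admissible $\varrho$ on $V^2$ and small $\varepsilon>0$, set
\[
Q(a,b)=\varepsilon^{n(a,b)},\qquad P(a,b)=\varrho(a,b)\,\varepsilon^{n(a,b)},\qquad a,b\in V .
\]
In both matrices, send the remaining mass of row $a$ to $a^\dagger$, and make all states outside $V$ absorbing.

This pair is a limit of allowed pairs. In (ii), define $\kappa(a^\dagger)=P(a,a^\dagger)/[\phi(a)Q(a,a^\dagger)]$, and set $\kappa=1$ on the remaining states. Then $P(a,b)=Q(a,b)\kappa(b)/(Q\kappa)(a)$ everywhere. Keep this formula while perturbing $Q$ to be positive and $\kappa$ to be nonconstant.

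In (i), mix both matrices with the uniform transition matrix, giving it a small weight $\varepsilon'$. The diagonals stay equal. For each $a\ne o$, replace $P(a,o)$ by $Q(oao)/P(o,a)$, and rescale the other off-diagonal entries of row $a$ to restore its sum. For $a\in V$ the correction vanishes as $\varepsilon'\to0$. For $a=o^\dagger$ and small $\varepsilon$, the new entry is below $2\varepsilon'/S$, which is less than the off-diagonal mass of that row. The other rows do not change. If now $P=Q$, move a little mass between two off-diagonal entries in one row of $P$, avoiding row and column $o$.

\textbf{Step 2.} Consider the classes that have positive probability under the limiting pair. Within such a class, all histories leave $V$ in the same period and from the same state, or none leaves. Let $n(C)$ be the sum of $n(a,b)$ over the steps of $C$ in $V^2$. This number determines those steps, and they determine $C$. The mean of $\psi$ for date $\tau_k$ is
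\[
\sum_C\varepsilon^{n(C)}\{1+o(1)\}\,\Phi_{kC}(\varrho),\qquad\Phi_{kC}(\varrho)=\sum_{z\in C}\psi(z)\,\varrho(z_0\cdots z_{\tau_k}).
\]
Here $\varrho$ is set to one outside $V^2$, and the factor $1+o(1)$ is the probability of the exit step, if there is one. It suffices to prove that every $\Phi_{kC}$ vanishes for all admissible $\varrho$. Indeed, under any allowed pair, the contribution of $C^*$ is a positive multiple of $\Phi_{kC^*}(P/Q)$.

Suppose otherwise, and take the class $C$ with the smallest $n(C)$ for which $\Phi_{1C}$ and $\Phi_{2C}$ are not both identically zero. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:sign}
\Phi_{1C}(\varrho)\le0\le\Phi_{2C}(\varrho)\qquad\text{for all admissible }\varrho .
\end{equation}
At $\varrho\equiv1$ this yields $\sum_C\psi=0$. If the histories in $C$ leave $V$ by period $\tau_2$, each product $\varrho(z_0\cdots z_{\tau_k})$ is constant on $C$, and both functions vanish. So assume $z_0,\ldots,z_{\tau_2}\in V$. Steps 3 and 4 show that \eqref{eq:sign} again forces both functions to vanish.

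\textbf{Step 3, for (ii).} The positive functions $g=\phi\kappa$ and $\kappa$ can be chosen independently on $V$. With $G(z)=\psi(z)\prod_{t=1}^\tau g(z_t)$,
\[
\Phi_{1C}=\phi(o)\sum_{z\in C}G(z)\frac{\kappa(z_\tau)}{g(z_\tau)},\qquad
\Phi_{2C}=\phi(o)\sum_{z\in C}G(z)\,\kappa(z_{\tau+1}).
\]
Fix $g$ and vary $\kappa$. By \eqref{eq:sign}, the sum of $G$ over $\{z\in C:z_\tau=a\}$ is nonpositive for every $a$, and its sum over $\{z\in C:z_{\tau+1}=b\}$ is nonnegative for every $b$. The two families of sums have the same total. All of them are therefore zero, and $\Phi_{1C}\equiv\Phi_{2C}\equiv0$.

\textbf{Step 4, for (i).} Here $\Phi_{1C}=\sum_C\psi=0$. Call a step $(a,b)$ \emph{free} if $a$, $b$ and $o$ are distinct. The admissible functions are $\varrho(a,b)=\omega(a,b)h(b)/h(a)$, where $h>0$ is arbitrary with $h(o)=1$, and $\omega>0$ is arbitrary on free steps and equals one elsewhere. Then
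\[
\Phi_{2C}=\sum_ch(c)\,R_c(\omega),\qquad R_c(\omega)=\sum_{z\in C,\ z_4=c}\psi(z)\,\omega(z_0\cdots z_4).
\]
Varying $h$ shows that each polynomial $R_c$ is nonnegative for $\omega>0$. Since $\sum_C\psi=0$, each vanishes at $\omega\equiv1$.

We claim that every exponent vector appearing in the definition of $R_c$ is a vertex of the convex hull of these vectors. Granting this, each monomial can be made to dominate all the others by a choice of $\omega$. All coefficients of $R_c$ are then nonnegative. They sum to zero, so $R_c\equiv0$.

To prove the claim, note that the first step is never free and that two consecutive free steps differ. The exponents therefore lie in $\{0,1,2\}$. Given $z_4=c$, the value 2 occurs only for a step $(b,c)$, in a history that begins with $obcbc$. Suppose one exponent vector is a convex combination of others with positive weights. In any coordinate where those others disagree, they must take both values 0 and 2, since their average is an integer. Thus one of them comes from a history $z$ that begins with $obcbc$, and another from a history $z'$ with no step $(b,c)$ among its first four. The exponent of $(c,b)$ is never 2, so the vectors agree in that coordinate. Hence $z'$ has one step $(c,b)$ among its first four.

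Since $z$ and $z'$ are in the same class, the last four steps of $z'$ contain $(b,c)$ twice. They start at $c$, so they form the path $cbcbc$. The class therefore ends at $c$ and has exactly two steps $(b,c)$ and three steps $(c,b)$. The last four steps of $z$ are then a loop at $c$ that contains $(c,b)$ twice, so they too form $cbcbc$. This gives $z$ four steps $(b,c)$, a contradiction. The claim follows.

\textbf{Part (iii).} If $r\geq T$, the hidden label can count the periods, so a deterministic time-homogeneous chain can produce any given history. Such a chain is a limit of chains with positive transition matrices. The convex set of distributions generated without change points is thus dense in the simplex. It therefore contains the relative interior of the simplex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
\textbf{Part (i).} By Hoeffding's inequality and a union bound, $\|\hat f-f\|_\infty\le\ell_N$ with probability at least $1-\alpha$. On this event, stable intervals are accepted and intervals with $D_f>2\ell_N$ are not. Put $D=D_f([\tau-1,\tau+4])$. By Lemma \ref{lem1}, it suffices to show that $E\|P-Q\|^2_\infty\le K'D$. Here $K'$ depends only on $S,T,\underline p$ and may change from line to line.

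The left sides of \eqref{eq:s1} and \eqref{eq:s2} are at most $4S^{T+1}D$ in absolute value. The function $L=\log\varrho$ is bounded. Let
\[
A=\max_{a,b}|L(a,b)+L(b,a)-2L(a,a)|.
\]
Summing \eqref{eq:s1} over $o,a,b$ gives $E(A^2)\le K'D$. Also $|L(a,a)-L(b,b)|\le A$, so $\log u$ and $\log v$ are within $K'A$ of $5L(o,o)$. Then \eqref{eq:s2} gives $E[p_{\tau-5}(o)(\log x-\log y)^2]\le K'D$ for all $o,b,c$.

For each type, choose $o$ with $p_{\tau-5}(o)\geq1/S$, and put $k=L(o,o)$ and $h=L(o,\cdot)$. Using $xy=uv$ and $|L(c,o)+h(c)-2k|\le A$, we obtain
\[
R:=\max_{b,c}|L(b,c)-k-h(c)+h(b)|\le\max_{b,c}|\log x-\log y|+K'A .
\]
Hence $E(R^2)\le K'D$.

Now use $\sum_cQ(b,c)e^{L(b,c)}=1$. At a minimizer $b$ of $h$, it gives $k\le R$. At a maximizer, with $\bar h=\max h-\min h$, it gives
\[
1\le e^{k+R}\{1-\underline p\,(1-e^{-\bar h})\}.
\]
Thus $|k|\le R$ and $\underline p(1-e^{-\bar h})\le2R$. Since $\bar h$ is bounded, $\bar h\le K'R$. Therefore $\|P-Q\|_\infty\le\|L\|_\infty\le K'R$, as required.

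\textbf{Part (ii).} In the population without change points, let all $z_{it}$ be independent and uniform. In the other, fix two states $a_1\neq a_2$. After the given date, use the transition probabilities $1/S\pm\delta_N(1\{b=a_1\}-1\{b=a_2\})$, where each individual draws its sign once with equal probabilities. These exceed $\underline p$ for large $N$, and the change has size $\delta_N$. Averaging over the sign cancels the first-order term, so the likelihood ratio for one individual is $1+O(\delta_N^2)$ uniformly. The chi-squared divergence between the two sample distributions is $\{1+O(\delta_N^4)\}^N-1\to0$, and so their total variation distance tends to zero.
\end{proof}

\end{document}
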